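# A SHARP EPISODE-LENGTH THRESHOLD FOR RECOVERING TRANSITION-INDEPENDENT LINEAR-GAUSSIAN FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transition-Independent Factorization (TIF) identifies the $K$ latent factors of a world from the exact law of one transition, even when an action moves many factors. This paper asks how far that guarantee extends to finite data. We consider unit-variance linear-Gaussian factors with contraction rate $\rho$ and a fixed margin of action-response diversity. They are observed through an arbitrary diffeomorphism, and the learner knows a finite list of candidate worlds. If one action shifts the initial mean by squared distance at most $\Delta$, then the worst-case number of episodes of length $T\ge2$ needed for recovery is $\exp(\Theta(\Delta\rho^{2T}))$, up to polynomial factors. For $\Delta=K$, polynomially many episodes therefore suffice exactly when $T\ge(\log K-\log\log K)/(2\log(1/\rho))-O(1)$. The lower bound allows adaptive exploration, known dynamics and a perfectly conditioned response matrix. Above the threshold, repeating actions attains the polynomial bound, whereas uniform sampling from $K$ actions needs $K^{\Theta(\log K)}$ transitions in the worst case. With nonlinear drifts, we construct worlds that meet every TIF condition and need $e^{\Omega(K)}$ transitions at every episode length.

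## 1 INTRODUCTION

A single action often changes many state variables at once. Consider a hall with $K$ flickering lamps and a panel of switches, each of which slightly alters every lamp. Given the switches, the lamps evolve independently. A factorized world model should recover the individual lamps from recordings of the hall.

Identifiability theory says that this is possible in principle. Rodríguez-Sánchez et al. (2025) treat factors that can be controlled separately. The TIF theorem of Anonymous (2026) allows dependent control influence, provided that the factors have independent transitions and diverse responses to actions. It needs only one-step transitions.

However, the theorem assumes exact equality of trajectory laws, and its proof compares $K$ different actions on the same transition. In the hall, no single lamp reveals which switch was pressed, but all the lamps together do. Different actions then almost never produce the same transition. An encoder can read the recent actions from the current frame and use a different coordinate system after each action history.

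We show that this ambiguity can hide the factors completely, and we determine what removes it. Once the world has forgotten an action, histories that differ in that action reach common states, so their coordinate systems must agree. The agreement can be carried backward in time, but only along actions that preserve a factor's memory. Both the episode length and the order of the actions therefore matter.

**Contributions.** First, for the linear-Gaussian class of Section 2, we prove worst-case lower and upper bounds that match up to polynomial factors and a constant in the exponent. They locate the critical episode length to within an additive constant. Second, in the same class, we prove a tight quasi-polynomial separation between uniformly random actions and repeated actions. Third, we show that the TIF conditions alone, even with a perfectly conditioned response matrix, admit no sample bound that is subexponential in $K$.

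## 2 PROBLEM FORMULATION

### 2.1 Transition-Independent Gaussian Worlds

A *world* has a finite action set $A$, an initial law on $\mathbb R^K$, and transitions

$$p(s_{t+1}\mid s_t,a_t)=\prod_{i=1}^K p_i(s_{t+1,i}\mid s_{t,i},a_t).$$

The agent sees $o_t=f(s_t)$, where $f$ is a $C^1$ diffeomorphism onto an observation space $O$.

The *TIF conditions* ask in addition that each $p_i$ be a positive, continuously differentiable conditional exponential family, that transitions connect the state space, and that the response matrix

$$\mathbf C_{ia}=\partial_{s_i}\partial_{s_i'}\log p_i(s_i'\mid s_i,a)$$

have rank $K$ at every transition. Two such worlds with equal trajectory laws under all action sequences have the same factors, up to permutation and componentwise maps (Anonymous, 2026, Theorem 3.1).

A *Gaussian world* has $s_0\sim\mathcal N(m_\varnothing,I)$ and

$$s_{t+1}=D_{a_t}s_t+b_{a_t}+(I-D_{a_t}^2)^{1/2}\xi_t,\qquad D_a=\operatorname{diag}(d_1(a),\dots,d_K(a)),\tag{2.1}$$

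with independent $\xi_t\sim\mathcal N(0,I)$. After a fixed action word $w$, the state has law $\mathcal N(m_w,I)$, where $m_{wa}=D_am_w+b_a$. Here $\mathbf C_{ia}=d_i(a)/(1-d_i(a)^2)$, and the TIF conditions hold whenever this matrix has rank $K$.

Throughout, fix $0<\kappa\le\rho<1$ and put $\lambda=\log(1/\rho)$. For $1\le\Delta\le9K$, let $\mathcal G(\Delta)$ consist of the Gaussian worlds that satisfy:

1. **Contraction.** $|d_i(a)|\le\rho$, $\|b_a\|_\infty\le1$ and $\|m_\varnothing\|_\infty\le1$.
2. **Diversity with a margin.** $\max_a|d_i(a)|\ge\kappa$ for all $i$, and $\max_a|d_i(a)-d_j(a)|\ge\kappa$ for $i\ne j$.
3. **Control influence.** $\|m_a-m_\varnothing\|^2\le\Delta$ for all $a$.

Condition 2 asks only for nonzero, distinct rows of $\mathbf C$, rather than independent ones. Condition 3 holds with $\Delta=9k$ if each action shifts at most $k$ of the initial means. In particular, it is no restriction when $\Delta=9K$.

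### 2.2 Factor Recovery from Finite Data

A learner knows a finite list $\mathcal H$ of worlds with common $K$, $A$ and $O$. The list contains the true world. The learner runs $N\ge1$ episodes $(o_0,a_0,\dots,a_{T-1},o_T)$ and returns a measurable encoder $g:O\to\mathbb R^K$. Unless stated otherwise, each action may depend on all earlier data.

The *test distribution* is the law of $(o_t,s_t)$ under uniformly random actions, with $t$ uniform on $\{0,\dots,T-1\}$. We use the mean correlation coefficient, one of the metrics of the TIF paper:

$$\operatorname{MCC}(g)=\max_\pi\frac1K\sum_{j=1}^K\big|\operatorname{Sp}(g_j(o),s_{\pi(j)})\big|.\tag{2.2}$$

The maximum is over permutations. Spearman's correlation is $\operatorname{Sp}(X,Y)=3\,\mathbb E[\operatorname{sgn}(X-X')\operatorname{sgn}(Y-Y'')]$, where $(X',Y')$ and $(X'',Y'')$ are independent copies of $(X,Y)$. Exact recovery gives $\operatorname{MCC}=1$.

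## 3 LIMITS OF FINITE-SAMPLE IDENTIFIABILITY

Our main example starts from identical Gaussian factors, which can be rotated without changing their law. We let each action flip the signs of a different set of factors. The response matrix becomes a Hadamard matrix, so the TIF theorem applies. Yet the state records the accumulated flips until its mean decays. During that time, a mixing map can undo the flips, rotate the factors and restore the flips.

**Theorem 3.1 (Short Episodes).** *For every $\varepsilon\in(0,1)$ there are constants $J,K_0,c>0$ with the following property. Let $K\ge K_0$ be a power of two, $1\le\Delta\le9K$ and $T\ge1$. There are $J$ worlds in $\mathcal G(\Delta)$ with $K$ actions such that:*

1. *They have the same initial law and latent dynamics. They differ only in $f$, which is a single smooth, volume-preserving coupling layer.*
2. *They satisfy the TIF conditions, and $\mathbf C$ is a multiple of an orthogonal matrix.*
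3. *Every learner that uses*
$$N\le K^{-2}\exp(c\Delta\rho^{2T})$$
*episodes has expected MCC at most $\varepsilon$ in one of them.*

Long episodes remove this obstruction. A second one appears when most actions erase the memory of a given factor, because uniform exploration then rarely preserves that memory for long.

**Theorem 3.2 (Uniformly Random Actions).** *For every $\varepsilon\in(0,1)$ there is a constant $J$ such that, for every sufficiently large power of four $K$, some $J$ worlds in $\mathcal G(\sqrt K)$ with $K$ actions have Properties 1 and 2 above and the following property. For every $T$, any learner whose actions are independent and uniform, and which uses*

$$NT\le K^{\log K/(20\lambda)}$$

*transitions, has expected MCC at most $\varepsilon$ in one of them.*

Section 4 shows that these are the only superpolynomial costs in $\mathcal G(\Delta)$. Outside that class, neither long episodes nor adaptive exploration need help.

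**Theorem 3.3 (Nonlinear Drifts).** *For every $\varepsilon\in(0,1)$ there are constants $J,c>0$ such that, for every sufficiently large power of two $K$, some $J$ worlds with $K$ factors and $2K$ actions have the following properties:*

1. *Each factor transition is a smooth $\rho$-Lipschitz function, bounded independently of $K$, plus standard Gaussian noise.*
2. *The TIF conditions hold, and $\mathbf C\mathbf C^\top=\rho^2KI$ at every transition.*
3. *For every $T$, any learner with $NT\le e^{cK}$ has expected MCC at most $\varepsilon$ in one of the worlds.*

The drifts in this example are periodic. The rank condition is local, so it does not prevent distant states from having identical futures. Appendix A proves all three theorems.

## 4 LEARNING WORLD MODELS WITH REPEATED ACTIONS

### 4.1 Exploration

For $T\ge2$, define

$$\tau=\min\Big\{T-2,\ \Big\lceil\frac{\log\Delta}{2\lambda}\Big\rceil\Big\}.\tag{4.1}$$

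In each episode, *repeated-action exploration* draws $t\in\{0,\dots,T-1\}$, $k\in\{0,\dots,\tau\}$ and $a\in A$ uniformly and independently. It plays $a$ at those times $t,\dots,t+k-1$ that lie in the episode. All other actions are independent and uniform.

The next theorem replaces the exact equality in the TIF theorem by an explicit tolerance. It requires no bound on the derivatives of either mixing map.

**Theorem 4.1 (Stable Identifiability).** *There is a constant $C_0=C_0(\rho,\kappa)$ with the following property. Let $T\ge2$ and $\varepsilon\in(0,1)$, and let $M,\widetilde M\in\mathcal G(\Delta)$ have common $K$, $A$ and $O$. Suppose that their episode laws under repeated-action exploration have total variation distance at most*

$$\eta=\Big(\frac{\varepsilon}{K|A|T}\Big)^{C_0}\exp(-C_0\Delta\rho^{2T}).\tag{4.2}$$

*Then there are a signed permutation matrix $\Pi$ and a vector $y$ such that, under the test distribution of $M$,*

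$$\Pr\big(\|\tilde f^{-1}(o)-\Pi s-y\|>\varepsilon\big)\le\varepsilon.$$

*Consequently, $\operatorname{MCC}(\tilde f^{-1})\ge1-24\varepsilon$.*

### 4.2 World Model Estimation

The learner chooses a world in $\mathcal H$ of maximum trajectory likelihood and returns the inverse of its mixing map.

**Theorem 4.2 (Matching Upper Bounds).** *There is a constant $C=C(\rho,\kappa)$ such that, for $\mathcal H\subset\mathcal G(\Delta)$, $T\ge2$ and $\varepsilon\in(0,1)$,*

$$N\ge(K|A|T/\varepsilon)^C\exp(C\Delta\rho^{2T})\log(2|\mathcal H|)$$

*episodes of repeated-action exploration give $\operatorname{MCC}\ge1-\varepsilon$ with probability at least $1-\varepsilon$. With independent uniform actions, $|A|^\tau$ times as many episodes suffice.*

Appendix B proves both theorems.

## 5 EVALUATION OF THE BOUNDS

The bounds answer three questions. What does dependent control influence cost? How long must an episode be? Is balanced action coverage enough?

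Let $N^*$ be the least $N\ge1$ such that, for every list of at most $2^K$ worlds in $\mathcal G(\Delta)$ with $K$ factors and $K$ actions, some learner attains expected MCC at least $1/2$ in each listed world. Define $N^*_{\rm unif}$ in the same way for independent uniform actions.

**Corollary 5.1.** *Let $K\to\infty$ through powers of four, with $2\le T\le K$. For constants $c,C>0$ depending only on $\rho$ and $\kappa$:*

1. $K^{-2}\exp(c\Delta\rho^{2T})\le N^*\le K^C\exp(C\Delta\rho^{2T})$.
2. *If $\Delta=K$, then $N^*=K^{O(1)}$ if and only if*
$$T\ge\frac{\log K-\log\log K}{2\log(1/\rho)}-O(1).$$
3. *If $\Delta=K$ and $T$ satisfies this inequality, then $N^*_{\rm unif}=K^{\Theta(\log K)}$.*

*Proof.* Part 1 is Theorems 3.1 and 4.2 with $\varepsilon=1/4$. It shows that $N^*$ is polynomial exactly when $\Delta\rho^{2T}=O(\log K)$, which gives Part 2. Part 3 follows from Theorems 3.2 and 4.2, because $\mathcal G(\sqrt K)\subset\mathcal G(K)$ and $\tau=O(\log K)$. □

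**Control influence.** If each action shifts a bounded number of means, polynomially many two-step episodes suffice. If actions shift all $K$ means, every fixed episode length has worst-case cost $e^{\Theta(K)}$.

**Coverage.** Anonymous (2026, Section 5.2.2) observes that imbalanced action frequencies harm recovery. In Theorem 3.2 the frequencies are perfectly balanced at every state. What the data lack is long runs of actions that preserve the same factors.

## 6 RELATED WORK

**Identifiability and Sample Complexity.** Temporal dependence yields population-level identifiability in nonlinear ICA (Hyvärinen & Morioka, 2017; Hälvä et al., 2021). Action-conditioned results include Rodríguez-Sánchez et al. (2025), Liu et al. (2026) and the TIF theorem, which is our starting point.

Finite-sample analyses exist for nonlinear ICA (Lyu & Fu, 2022; Jiang, 2026) and for causal representations learned from several environments (Acartürk et al., 2024; Lee et al., 2026). Lyu and Fu bound second derivatives of the map between learned and true latents. In Theorem 3.1, the map between two candidates is linear near most test states, although it mixes the factors.

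The closest stability result is that of Zhang et al. (2026), which builds on Klindt et al. (2026). It recovers a stationary controlled Gaussian state up to rotation, assuming Gaussian actions and a spectral separation. Our setting has finitely many actions and history-dependent means, and it requires individual factors. We know of no earlier threshold in the episode length, or separation between exploration schemes, for this problem.

**Sources of the Techniques.** State-dependent rotations are a classical obstruction in nonlinear ICA (Hyvärinen & Pajunen, 1999). Ahuja et al. (2022) relate non-identifiability to symmetries of the dynamics, and coupling layers come from Dinh et al. (2015). Loss of overlap in high dimension is studied by D'Amour et al. (2021). The leading term $\log K/(2\lambda)$ is the familiar cutoff time of product chains (Barrera et al., 2006). Action repetition is an established exploration device (Dabney et al., 2021).

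Lemma B.1 combines two earlier ideas: reading local distances from transitions (Singer & Coifman, 2008), and using Hermite expansions to force linearity (Klindt et al., 2026). The final step of Theorem 4.1 is a joint-diagonalization argument, as in Belouchrani et al. (1997).

## 7 CONCLUSION

For the class $\mathcal G(\Delta)$, one transition can determine the factors exactly, while efficient recovery can require episodes long enough for the world to forget an action. The worst-case cost is $\exp(\Theta(\Delta\rho^{2T}))$ up to polynomial factors. Repeated actions attain it, and uniformly random actions need not.

**Limitations.** The lower bounds use specially structured worlds and are asymptotic in $K$, so they do not conflict with the TIF experiments, where $K\le5$. The upper bounds assume the dynamics (2.1) and a correctly specified candidate list. They are statistical rather than computational, and their exponents are not optimized. We prove no upper bound for nonlinear drifts.

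## A PROOFS OF THE LOWER BOUNDS

Fix a power of two $q\ge4/\varepsilon$, an integer $J\ge8/\varepsilon^2$, and $\gamma=\varepsilon^2/8$. In each construction, $K/q$ of the coordinates are designated as *recorders*.

### A.1 From Indistinguishability to Small MCC

We use two facts about Spearman's correlation.

- It is three times the expectation of a $[-1,1]$-valued function of three independent copies. Changing the joint law by $p$ in total variation (TV) therefore changes it by at most $18p$.
- It equals $\mathbb E[\psi_X\psi_Y]$, where $\psi_X=\sqrt3\,\mathbb E[\operatorname{sgn}(X-X')\mid X]$. We have $\mathbb E\psi_X^2\le1$, because $\psi_X/\sqrt3$ is a conditional expectation of a uniform variable on $[-1,1]$.

**Lemma A.1.** *Suppose that each of $J$ worlds has substitute observations $o_t^*$ with the following properties.*

1. *If the learner is shown $o_t^*$ instead of $o_t$, its data have the same law in all $J$ worlds. At every step of this experiment, and under the test distribution, $\Pr(o_t\ne o_t^*)\le p$.*
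2. *The test pairs $(o^*,s^{(k)})$ of the worlds $k=1,\dots,J$ can be coupled with a common $o^*$ so that $|\operatorname{Sp}(s_i^{(k)},s_{i'}^{(l)})|\le\gamma$ for all $k\ne l$ and all non-recorders $i,i'$.*

*Then the learner's expected MCC is at most $3\varepsilon/4+20NTp$ in one of the worlds.*

*Proof.* Fix an encoder $g$, a coordinate $j$, and non-recorders $i_1,\dots,i_J$. For suitable signs, Cauchy–Schwarz gives

$$\sum_k\big|\operatorname{Sp}(g_j(o^*),s^{(k)}_{i_k})\big|\le\Big\|\sum_k\pm\psi_{s^{(k)}_{i_k}}\Big\|_{L^2}\le\sqrt{J+J^2\gamma}\le J\varepsilon/2.$$

In each world, choose $i_k$ to maximize the summand. Recorders contribute at most $1/q$ to (2.2), and replacing $o^*$ by $o$ costs at most $18p$. Thus the MCC of any fixed $g$, averaged over the worlds, is at most $3\varepsilon/4+18p$.

In the substitute experiment, the law of the returned encoder does not depend on the world, so the same bound holds in expectation. Run the real and substitute experiments with the same randomness. They agree until the first step with $o_t\ne o_t^*$, and such a step occurs with probability at most $N(T+1)p\le2NTp$. □

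### A.2 Proof of Theorems 3.1 and 3.2

The argument has four steps.

- **Step 1:** Construct dynamics with a symmetry that depends on the action history.
- **Step 2:** Implement that symmetry using only the current state.
- **Step 3:** Choose $J$ symmetries with nearly uncorrelated factors.
- **Step 4:** Set the parameters.

**Step 1: The dynamics.**

Write $K=Lqn$, with $n$ a power of two, and assume $\Delta\le9qn$. Divide the factors into $L$ rooms, each with $q$ blocks of $n$ factors. Index them by

$$(\ell,\beta,i)\in\{1,\dots,L\}\times\mathbb F_2^{\log_2q}\times\mathbb F_2^{\log_2n}.$$

The blocks with $\beta=0$ are the recorders.

Choose $\mu\in(0,1)$, depending only on $\varepsilon$, so small that the following holds. Every bivariate Gaussian with unit variances, and with means and correlation at most $\mu$ in absolute value, is within $\gamma/18$ of $\mathcal N(0,I_2)$ in TV. Put

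$$m=\mu\sqrt{\Delta/(9qn)}\le\mu,\qquad m_\varnothing=m\mathbf 1.$$

Actions $(\ell,\alpha,v)$ range over the same index set as the factors. Such an action *addresses* room $\ell$, and its coefficients are

$$(d,b)=\begin{cases}\big(\rho(-1)^{\langle\alpha,\beta\rangle+\langle v,i\rangle},\,0\big)&\text{for factor }(\ell,\beta,i),\\(0,\,m)&\text{for factors in other rooms.}\end{cases}$$

The response matrix is $\rho/(1-\rho^2)$ times a block-diagonal matrix of equally sized Hadamard matrices. It is therefore a multiple of an orthogonal matrix, and the diversity margin is at least $\rho$. Also $\|m_a-m_\varnothing\|^2\le4m^2qn\le\Delta$. For any mixing diffeomorphism, the world thus lies in $\mathcal G(\Delta)$ and meets the TIF conditions.

At time $t$, the *current run* of room $\ell$ is the longest final segment of $a_0,\dots,a_{t-1}$ that addresses only that room. Let $r_t^\ell$ be its length, and let $(\alpha_t^\ell,v_t^\ell)$ be the sum of its labels $(\alpha,v)$. Let $E_t$ be the diagonal matrix with entries $(-1)^{\langle\alpha_t^\ell,\beta\rangle+\langle v_t^\ell,i\rangle}$, and set $u_t=E_ts_t$.

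Then $u_0\sim\mathcal N(m\mathbf1,I)$. Given the past and $a_t$, the rooms update independently according to

$$u_{t+1}^\ell\sim\begin{cases}\mathcal N(\rho u_t^\ell,(1-\rho^2)I)&\text{if room }\ell\text{ is addressed},\\\mathcal N(m\mathbf1,I)&\text{otherwise.}\end{cases}\tag{A.1}$$

Let $V\in SO(n)$ satisfy $V\mathbf1=\mathbf1$. Let $\bar V$ act as the identity on recorder blocks and as $V$ on every other block. The initial law of $u$ and the kernels (A.1) are invariant under $\bar V$. Hence the law of the data formed from the substitute observations

$$o_t^*=E_t\bar VE_ts_t=E_t\bar Vu_t\tag{A.2}$$

does not depend on $V$, even for an adaptive learner.

**Step 2: The mixing map.**

For $x\in\mathbb R^n$, write $\hat x(v)=n^{-1}\sum_i(-1)^{\langle v,i\rangle}x_i$, and let $S_v=\operatorname{diag}((-1)^{\langle v,i\rangle})_i$. Choose a skew-symmetric $W$ with $e^W=V$, and a smooth function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. For an integer $r_*\ge0$ to be chosen, set $\theta=m\rho^{r_*}$ and

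$$R(x)=\exp\Big(\sum_v\chi(\hat x(v)/\theta)\,S_vWS_v\Big)\in SO(n).$$

In each room, $f_V$ keeps the recorder block $x$ fixed and multiplies every other block by $R(x)$. This is a smooth, volume-preserving coupling layer. Its inverse uses $R(x)^\top$.

Let $\bar u$ be the recorder block of $u_t^\ell$, and write $r=r_t^\ell$. Suppose that

$$r\le r_*\quad\text{and}\quad\big|\hat{\bar u}(v)-m\rho^r\mathbf1\{v=0\}\big|\le\theta/4\ \text{ for all }v.\tag{A.3}$$

The recorder block of $s_t$ satisfies $\hat x(v)=\hat{\bar u}(v+v_t^\ell)$. Thus $\chi(\hat x(v)/\theta)=\mathbf1\{v=v_t^\ell\}$, and $R(x)=S_{v_t^\ell}VS_{v_t^\ell}$. On each block of the room, $E_t=\pm S_{v_t^\ell}$. If (A.3) holds in every room, it follows that $f_V(s_t)=o_t^*$.

We need the law of $\bar u$ in two cases.

- If $L=1$, then $r=t$ and (A.1) does not depend on the action. Hence $\bar u\sim\mathcal N(m\rho^r\mathbf1,I)$ under every adaptive policy.
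- If actions are independent and uniform, the same law holds conditionally on the actions.

Each deviation in (A.3) is therefore $\mathcal N(0,1/n)$, and it exceeds $\theta/4$ in absolute value with probability at most $2e^{-n\theta^2/32}$. In both cases, Property 1 of Lemma A.1 holds with

$$p=L\max_{t\le T,\ \ell}\Pr(r_t^\ell>r_*)+2K\exp(-c\Delta\rho^{2r_*}),\qquad c=\frac{\mu^2}{288q}.\tag{A.4}$$

**Step 3: The rotations.**

Draw $V_1,\dots,V_J$ independently from Haar measure on the stabilizer of $\mathbf1$ in $SO(n)$. For $k\ne l$, each entry of $V_k^\top V_l$ has the law of $1/n+(1-1/n)Z$, where $Z$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Since $\Pr(|Z|>\mu/2)\le2e^{-(n-1)\mu^2/8}$, a union bound shows that, for large $n$, some choice makes all these entries at most $\mu$ in absolute value. Fix that choice, and give world $k$ the mixing map $f_{V_k}$.

Condition on the test time and the actions. Then $u_t$ is Gaussian with identity covariance and a mean that is constant on each block. The test pairs can therefore be coupled as

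$$o^*=E_tu_t,\qquad s^{(k)}=E_t\bar V_k^\top u_t.$$

For $k\ne l$, a non-recorder coordinate of $s^{(k)}$ and one of $s^{(l)}$ are conditionally bivariate Gaussian. They have unit variances, and their means and correlation are at most $\mu$ in absolute value. By convexity, their unconditional law is within $\gamma/18$ of $\mathcal N(0,I_2)$. Their Spearman correlation is thus at most $\gamma$ in absolute value, which is Property 2 of Lemma A.1.

**Step 4: The parameters.**

For Theorem 3.1, take $L=1$, $n=K/q$ and $r_*=T$. The first term of (A.4) vanishes. The inequalities $1\le N\le K^{-2}e^{c\Delta\rho^{2T}}$ force $T\le\log K/(2\lambda)$. Hence $NTp\le2T/K\to0$.

For Theorem 3.2, take $L=qn=\Delta=\sqrt K$ and $r_*=\lfloor\log K/(8\lambda)\rfloor$. Then

$$\Pr(r_t^\ell>r_*)\le L^{-(r_*+1)}\le K^{-\log K/(16\lambda)},\qquad\Delta\rho^{2r_*}\ge K^{1/4}.$$

Thus $NTp\to0$ uniformly over $NT\le K^{\log K/(20\lambda)}$. Lemma A.1 completes both proofs. □

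### A.3 Proof of Theorem 3.3

**Step 1: The dynamics.**

Index factors by $i\in\mathbb F_2^{\log_2K}$ and actions by $a=(v,e)\in\mathbb F_2^{\log_2K}\times\{0,1\}$. Fix an integer $B\ge(102/\gamma)^2$. For a table $Q\in\{1,\dots,B\}^{K\times2K}$ with columns $Q_a$, define the transition under action $a$ by

$$s_{t+1,i}=2\pi Q_{ia}+\rho(-1)^{\langle v,i\rangle}\sin(s_{t,i}+e\pi/2)+\xi_{t,i}.$$

Let $s_0=2\pi Q_{a_{-1}}+\xi_{-1}$, where $a_{-1}$ is uniform and unobserved.

Here $\mathbf C_{ia}=\rho(-1)^{\langle v,i\rangle}\cos(s_i+e\pi/2)$, so $\mathbf C\mathbf C^\top=\rho^2KI$. The other TIF conditions hold for these Gaussian kernels. By periodicity, the controlled law of $u_t=s_t-2\pi Q_{a_{t-1}}$ does not depend on $Q$. Moreover, $|u_{t,i}|\le1+|\xi_{t-1,i}|$.

**Step 2: The tables.**

Designate $n=K/q$ coordinates as recorders. Draw $J$ tables that share their recorder rows, with all entries otherwise independent and uniform. Two independent entries have mean squared difference $(B^2-1)/6>2$. For large $K$, Hoeffding's inequality and a union bound give tables with two properties:

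- The recorder parts of distinct columns have squared distance at least $2n$.
- For $k\ne l$, non-recorders $i,i'$ and uniform $a$, the pair $(Q_{ia}^{(k)},Q_{i'a}^{(l)})$ is within $1/B$ of uniform on $\{1,\dots,B\}^2$ in TV.

**Step 3: The mixing maps.**

Write $s=(x,y)$, where $x$ is the recorder part, and split columns as $Q_a=(Q_a^x,Q_a^y)$. The balls of radius $4\sqrt n$ around the points $2\pi Q_a^x$ are disjoint. Let $\chi_a$ be a smooth function supported in ball $a$ and equal to $1$ on the concentric ball of radius $3\sqrt n$. Define the diffeomorphisms

$$f_k(x,y)=\Big(x,\ y-2\pi\sum_a\chi_a(x)\,Q_a^{(k),y}\Big).$$

The substitute observation $o_t^*=(x_t,u_t^y)$ has the same controlled law in every world. It equals $f_k(s_t)$ whenever the recorder noise has norm at most $2\sqrt n$. Gaussian concentration gives Property 1 of Lemma A.1 with $p=e^{-n/2}$.

**Step 4: The correlations.**

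Couple the test states as $s^{(k)}=u+2\pi Q_a^{(k)}$, where the preceding action $a$ is uniform. For a non-recorder $i$, each value of $Q_{ia}^{(k)}$ has probability at most $2/B$.

Take two independent copies of $(u,a)$. The order of their states in coordinate $i$ agrees with the order of their table entries, unless the entries differ by at most $\sqrt B$ or $|u_i-u_i'|\ge2\pi\sqrt B$. These exceptions have probability at most $6/\sqrt B$ and $1/\sqrt B$, the latter by Markov's inequality. Replacing states by table entries in the definition of $\operatorname{Sp}$ therefore gives

$$\big|\operatorname{Sp}(s_i^{(k)},s_{i'}^{(l)})\big|\le84/\sqrt B+18/B\le\gamma.$$

Lemma A.1 proves the theorem with $c=1/(4q)$. □

## B PROOFS OF THE UPPER BOUNDS

Below, $C$ denotes constants that depend only on $\rho$ and $\kappa$. Unmarked matrix norms are operator norms. Tildes refer to $\widetilde M$, and $h=\tilde f^{-1}\circ f$.

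For a word $w$ of length $t\le T-1$, let $P^{wa}$ be the law of $(o_t,o_{t+1})$ under the actions $wa$. Put

$$\delta(w)=\sum_{a\in A}\operatorname{TV}(P^{wa},\widetilde P^{wa}).$$

### B.1 Linearity After a Fixed Action History

**Lemma B.1.** *If $\delta(w)\le\delta$, where $0<\delta<1$, there is an orthogonal matrix $R_w$ such that, for $X\sim\mathcal N(0,I)$,*

$$\Pr\big(\|h(m_w+X)-\tilde m_w-R_wX\|>\zeta\big)\le\zeta,\qquad\zeta=C|A|K\delta^{1/15}.$$

*Proof.* The claim is trivial when $\zeta\ge1$. We may therefore assume that $\nu:=|A|K^3\delta^{1/5}$ is below a small constant. Put $h_w(x)=h(m_w+x)-\tilde m_w$. The law of $h_w(X)$ is within $\delta$ of $\mathcal N(0,I)$ in TV.

*Local distances.* Let $P_a$ and $\widetilde P_a$ be the latent transition kernels, and define

$$e(x)=\sum_a\operatorname{TV}\big(h_*P_a(m_w+x,\cdot),\ \widetilde P_a(h(m_w+x),\cdot)\big).$$

The mean TV distance between conditional laws is at most twice the TV distance between the joint laws. Hence $\mathbb Ee(X)\le2\delta$.

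Put $\Lambda_a=D_a(I-D_a^2)^{-1/2}$ and $\Psi(r)=\operatorname{TV}(\mathcal N(0,1),\mathcal N(r,1))$. The laws $P_a(s,\cdot)$ and $P_a(s',\cdot)$ are at TV distance $\Psi(\|\Lambda_a(s-s')\|)$. Since the bijection $h$ preserves TV,

$$\Big|\Psi\big(\|\widetilde\Lambda_a(h_w(x)-h_w(x'))\|\big)-\Psi\big(\|\Lambda_a(x-x')\|\big)\Big|\le e(x)+e(x').\tag{B.1}$$

Let $\sigma=\delta^{1/4}\le1/2$. Let $X,X'$ be jointly Gaussian and standard, with cross-covariance $(1-\sigma)I$. Consider the event

$$\mathcal E=\Big\{e(X)\le\sqrt\delta,\quad e(X')\le\sqrt\delta,\quad\max_a\|\Lambda_a(X-X')\|\le1\Big\}.$$

Since $\mathbb E\|X-X'\|^4\le12K^2\sigma^2$, Markov's inequality gives $\Pr(\mathcal E^c)\le CK^2\sqrt\delta$.

The function $\Psi$ is strictly increasing, and its derivative is bounded below on $[0,2]$. On $\mathcal E$, both norms in (B.1) are therefore at most $2$, and their squares differ by at most $C\sqrt\delta$.

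*Energy.* Let $G=\sum_a\Lambda_a^2$ and $\widetilde G=\sum_a\widetilde\Lambda_a^2$. These matrices are diagonal, with diagonal entries in $[\kappa^2,C|A|]$. Let $\varphi$ be $h_w$ with each coordinate clipped to $[-B,B]$, where $B=\log(1/\delta)$. Clipping does not increase coordinate differences. Summing over actions on $\mathcal E$, and using boundedness on $\mathcal E^c$, gives

$$\sum_j\widetilde G_{jj}\,\mathbb E(\varphi_j(X)-\varphi_j(X'))^2\le2\sigma\operatorname{tr}G+C|A|K^3B^2\sqrt\delta.\tag{B.2}$$

Comparison with a clipped standard Gaussian gives

$$|\mathbb E\varphi_j|\le CB\delta,\qquad|\mathbb E\varphi_j\varphi_l-\mathbf1\{j=l\}|\le CB^2\delta,\qquad\Pr(\varphi(X)\ne h_w(X))\le CK\delta.\tag{B.3}$$

*Hermite expansion.* Write $\varphi(X)=\mathbb E\varphi+R'X+Y$, where $Y$ collects the Hermite components of degree at least two. A component of degree $k$ contributes $2(1-(1-\sigma)^k)$ times its squared norm to the mean squared increment. Consequently,

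$$\mathbb E(\varphi_j(X)-\varphi_j(X'))^2\ge2\sigma\operatorname{Var}\varphi_j+\sigma\,\mathbb EY_j^2.$$

Insert this into (B.2), use (B.3), and divide by $\sigma$. Since $B^2\delta^{1/4}\le C\delta^{1/5}$, we obtain

$$2\operatorname{tr}\widetilde G+\kappa^2\,\mathbb E\|Y\|^2\le2\operatorname{tr}G+C\nu.$$

The hypothesis is symmetric in the two worlds. Applying the same argument to $h^{-1}$ gives $2\operatorname{tr}G\le2\operatorname{tr}\widetilde G+C\nu$. Hence $\mathbb E\|Y\|^2\le C\nu$.

The identity $\mathbb E[\varphi\varphi^\top]=\mathbb E\varphi\,\mathbb E\varphi^\top+R'R'^\top+\mathbb E[YY^\top]$ and (B.3) now give $\|R'R'^\top-I\|_F\le C\nu$. An orthogonal polar factor $R_w$ of $R'$ thus satisfies $\|R'-R_w\|_F\le C\nu$, so $\mathbb E\|\varphi(X)-R_wX\|^2\le C\nu$. Markov's inequality at level $\nu^{1/3}$ and the last bound in (B.3) finish the proof. □

### B.2 Proof of Theorem 4.1

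The argument has five steps.

- **Step 1:** Attach an affine map to most action histories.
- **Step 2:** Relate the maps before and after one action.
- **Step 3:** Show that long histories differing in their oldest action have nearly equal maps.
- **Step 4:** Carry this agreement back to short histories.
- **Step 5:** Use diversity to obtain a signed permutation.

Put

$$\delta=\sqrt\eta,\qquad\zeta=C|A|K\delta^{1/15},\qquad\omega=K\kappa^{-\tau}\zeta,\qquad\Delta_\tau=\Delta\rho^{2\tau},$$

where $\zeta\ge\delta$ is the quantity in Lemma B.1. By (4.1), we have $\kappa^{-\tau}\le CK^C$ and $\Delta_\tau\le1+\rho^{-4}\Delta\rho^{2T}$. Given any constant $c_0>0$, a sufficiently large $C_0$ in (4.2) therefore ensures

$$e^{\Delta_\tau}\zeta\le\tfrac1{64},\qquad T^4|A|^4\delta\le\tfrac\varepsilon4,\qquad TK^2\omega\le c_0\varepsilon^2.\tag{B.4}$$

We take $c_0$ sufficiently small in terms of $\rho$ and $\kappa$.

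**Step 1: Good histories.**

Both worlds use the same law of action sequences. The TV distance of their episode laws is thus the average TV distance conditional on the actions.

Exploration chooses each triple $(t,k,a)$ with probability at least $1/(T^2|A|)$. If $k\le\tau$ and $t+k\le T-1$, the first $t$ actions and the action at time $t+k$ are then independent and uniform. Hence, for uniform $u\in A^t$,

$$\mathbb E\,\delta(ua^k)\le T^2|A|^2\eta.$$

Call a word $w$ of length at most $T-1$ *good* if $\delta(ua^k)\le\delta$ for every suffix $u$ of $w$, every $a$, and every $0\le k\le\tau$ with $|u|+k\le T-1$. Suffixes include $w$ and the empty word.

There are at most $T^2|A|$ such requirements. By Markov's inequality, a uniform word of any given length fails to be good with probability at most $T^4|A|^3\delta\le\varepsilon/(4|A|)$. In particular, every one-letter word is good.

Whenever $\delta(w)\le\delta$, fix $R_w$ from Lemma B.1 and set

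$$F_w(s)=\tilde m_w+R_w(s-m_w).$$

Let $U_a(s)=D_as+b_a$ and $\mathcal B=[-(1-\rho)^{-1},(1-\rho)^{-1}]^K$. This cube contains every $m_w$ and is mapped into itself by every $U_a$. For an affine map $F$, write $\|F\|_*=\sup_{s\in\mathcal B}\|F(s)\|$. Since $\mathcal B$ contains the unit ball, this bounds the norm of the linear part of $F$.

**Step 2: One action.**

Suppose that $\delta(w),\delta(wa)\le\delta$, and let $t=|w|$. Under the actions $wa$, the pair

$$\big(R_w(s_t-m_w),\ R_{wa}(s_{t+1}-m_{wa})\big)$$

is Gaussian with standard marginals and cross-covariance $R_{wa}D_aR_w^\top$. With probability at least $1-2\zeta$, each member is within $\zeta$ of the corresponding member of $(h(s_t)-\tilde m_w,\ h(s_{t+1})-\tilde m_{wa})$. The law of the latter pair is within $\delta$ of a Gaussian with standard marginals and cross-covariance $\widetilde D_a$.

For unit vectors $v,v'$, a Gaussian pair $(Z,Z')$ with standard marginals and $\mathbb E[Z'Z^\top]=\Sigma$ satisfies

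$$\mathbb E\cos(v^\top Z+v'^\top Z')=\exp(-1-v'^\top\Sigma v).$$

For our two Gaussians these expectations differ by at most $8\zeta$, and both exponents lie in $[-2,0]$. Therefore

$$\|R_{wa}D_a-\widetilde D_aR_w\|\le C\zeta.\tag{B.5}$$

Since $(F_{wa}\circ U_a-\widetilde U_a\circ F_w)(s)=(R_{wa}D_a-\widetilde D_aR_w)(s-m_w)$, it follows that

$$\|F_{wa}\circ U_a-\widetilde U_a\circ F_w\|_*\le C\sqrt K\,\zeta.\tag{B.6}$$

**Step 3: Forgetting the oldest action.**

Let $w^-$ denote $w$ with its first letter $w_1$ removed. Suppose that $|w|\ge\tau+1$ and $\delta(w),\delta(w^-)\le\delta$. The vector $m_w-m_{w^-}$ is obtained from $m_{w_1}-m_\varnothing$ by applying $|w|-1$ matrices $D_a$. Hence $\|m_w-m_{w^-}\|^2\le\Delta_\tau$.

The density of $\mathcal N(m_w,I)$ relative to $\mathcal N(m_{w^-},I)$ thus has second moment at most $e^{\Delta_\tau}$. By Cauchy–Schwarz and (B.4), the exceptional set of Lemma B.1 for $w^-$ has probability at most $1/8$ under $\mathcal N(m_w,I)$.

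Write $(F_w-F_{w^-})(m_w+x)=Lx+z$. The convex set $\{x:\|Lx+z\|\le2\zeta\}$ then has standard Gaussian measure at least $3/4$. It meets its reflection through the origin, so it contains the origin. This gives $\|z\|\le2\zeta$, and therefore $\Pr(\|LX\|\le4\zeta)\ge3/4$.

On the other hand, $\|LX\|\ge\|L\||Z|$ for a standard normal $Z$, and $\Pr(|Z|\le1)<3/4$. Thus $\|L\|\le4\zeta$, and

$$\|F_w-F_{w^-}\|_*\le C\sqrt K\,\zeta.\tag{B.7}$$

**Step 4: Moving backward along a repeated action.**

Let $u$ be a nonempty suffix of a good word, and put $k=\max\{0,\tau+1-|u|\}$. Then $k\le\tau$ and $\tau+1\le|u|+k\le T-1$.

Fix an action $a$. Goodness allows us to apply (B.6) along both $ua^k$ and $u^-a^k$. Since $U_a$ preserves $\mathcal B$ and $\widetilde U_a$ is a $\rho$-contraction, the errors sum geometrically:

$$\|F_{ua^k}\circ U_a^k-\widetilde U_a^k\circ F_u\|_*\le C\sqrt K\,\zeta.$$

The same bound holds with $u^-$ in place of $u$. Subtract the two relations and apply (B.7) to $w=ua^k$. This gives

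$$\|\widetilde D_a^k(F_u-F_{u^-})\|_*\le C\sqrt K\,\zeta.$$

For each coordinate $j$, choose $a$ with $|\tilde d_j(a)|\ge\kappa$. Coordinate $j$ of $F_u-F_{u^-}$ is then bounded on $\mathcal B$ by $C\sqrt K\kappa^{-\tau}\zeta$. Combining the coordinates yields

$$\|F_u-F_{u^-}\|_*\le C\omega.\tag{B.8}$$

Deleting letters one at a time gives $\|F_w-F_\varnothing\|_*\le CT\omega$ for every good $w$.

**Step 5: Identifying the factors.**

Put $R=R_\varnothing$. Every one-letter word is good, so (B.8) gives $\|R_a-R\|\le C\omega$ for all $a$. Together with (B.5), this implies

$$|R_{ji}|\,|d_i(a)-\tilde d_j(a)|\le C\omega\qquad\text{for all }i,j,a.\tag{B.9}$$

For each row $j$, choose $\pi(j)$ with $|R_{j,\pi(j)}|\ge K^{-1/2}$. Then $|d_{\pi(j)}(a)-\tilde d_j(a)|\le C\sqrt K\omega\le\kappa/2$ for all $a$.

If $i\ne\pi(j)$, diversity supplies an action with $|d_i(a)-\tilde d_j(a)|\ge\kappa/2$, so (B.9) gives $|R_{ji}|\le C\omega$. Each row of $R$ is therefore within $C\sqrt K\omega$ of a signed coordinate vector. The rows are orthogonal, so $\pi$ is a permutation. Hence $\|R-\Pi\|\le CK\omega$ for a signed permutation matrix $\Pi$.

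Set $y=\tilde m_\varnothing-\Pi m_\varnothing$. For every good $w$, the affine map $s\mapsto F_w(s)-\Pi s-y$ has $*$-norm at most $CTK^{3/2}\omega$.

A test state has the form $s=m_w+X$, with $X$ standard Gaussian and independent of $w$. Exclude three events: $w$ is not good, the approximation of Lemma B.1 fails, or $\|X\|^2>2K/\varepsilon$. Their total probability is at most $\varepsilon/4+\zeta+\varepsilon/2\le\varepsilon$. Outside them, (B.4) gives

$$\|h(s)-\Pi s-y\|\le\zeta+CTK^2\omega/\sqrt\varepsilon\le\varepsilon.$$

Finally, each test coordinate has density at most $(2\pi)^{-1/2}$. For two independent test states, $h_j(s)$ and $(\Pi s)_j$ therefore give the same order except with probability at most $2\varepsilon+4\varepsilon/\sqrt{2\pi}\le4\varepsilon$. Each matched Spearman correlation is at least $1-24\varepsilon$ in absolute value. □

### B.3 Proof of Theorem 4.2

Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $\operatorname{TV}^2\le2H^2$. Let $P$ be the true episode law. By Markov's inequality applied to the square root of the likelihood ratio, a candidate $Q$ has likelihood at least that of $P$ with probability at most

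$$(1-H^2(P,Q))^N\le e^{-NH^2(P,Q)}.$$

A union bound shows that, with probability at least $1-\varepsilon$, the selected world satisfies $H^2\le\log(|\mathcal H|/\varepsilon)/N$.

Let $\eta$ be the tolerance (4.2) for accuracy $\varepsilon/24$. Under repeated-action exploration, $N\ge2\eta^{-2}\log(|\mathcal H|/\varepsilon)$ episodes then suffice by Theorem 4.1. This has the stated form.

For uniform actions, note that $H^2$ between episode laws is the average of $H^2$ conditional on the action sequence. Repeated-action exploration gives each sequence probability at most $|A|^{\tau-T}$. Hence

$$H^2_{\rm repeated}\le|A|^\tau H^2_{\rm uniform}$$

for every pair of worlds. Multiplying $N$ by $|A|^\tau$ therefore establishes the hypothesis of Theorem 4.1 from uniformly sampled episodes. □
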